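# Universality of Graphon Mean Field Equilibria on the Uniform Attachment Graphon

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-time graphon mean field games are commonly solved by discretizing the agent index and monitoring exploitability. Much less is known about the exact equilibria that such schemes approximate. We determine which sets of equilibrium outcomes occur in finite games with rational affine data on the uniform attachment graphon $1-\max(\alpha,\beta)$. They are exactly the bounded effectively closed sets with a nonempty connected effectively closed subset. In each dimension, one fixed transition kernel with two actions realizes all of them, up to scaling, through the choice of a terminal reward. It follows that some games have no computable equilibrium, that uniqueness is undecidable, and that learning schemes admit no computable rate of convergence even to a unique equilibrium. In contrast, the Erdős–Rényi and ranked attachment graphons always admit a computable outcome, and small exploitability remains attainable on the uniform attachment graphon in polynomial time for each fixed game. Finally, we solve a rock–paper–scissors game whose unique equilibrium switches infinitely often in the agent index.

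## 1 Introduction

Mean field games make large multi-agent problems tractable by replacing the other agents with a distribution. With finitely many states, actions and times, and with rational polynomial data, the equilibrium conditions become finitely many polynomial inequalities. Equilibria can then be computed to any precision, and their uniqueness can be decided. On a dense graph, every agent index carries its own distribution. We ask how much of this simplicity survives when the graph limit is itself given by a simple formula.

**Mean field games on graphs.** Graphon games were developed by Parise & Ozdaglar (2023), Carmona et al. (2022) and Caines & Huang (2019). Cui & Koeppl (2022) gave a discrete-time model, proved existence and approximation theorems, and computed equilibria by grouping agents into $M$ equivalence classes. Their experiments use the Erdős–Rényi, ranked attachment and uniform attachment graphons. Later guarantees of uniqueness or of convergence to an equilibrium rely on contraction or monotonicity (Zhang et al., 2023; Amini et al., 2026). Without such structure, reaching small exploitability is PPAD-complete already for classical mean field games (Yardim et al., 2024). To our knowledge, the possible equilibrium sets of graphon games have not been studied.

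**Universality and computability.** The projections of equilibrium sets of finite games are exactly the nonempty compact semialgebraic subsets of a cube (Levy, 2016; Vigeral & Viossat, 2016; see also Datta, 2003). Computable maps can lack computable fixed points (Orevkov, 1963; Baigger, 1985), which Richter & Wong (1999) transferred to exchange economies. Miller (2002) characterized the fixed point sets of such maps. In these computability results, the data are arbitrary programs. Undecidability also appears in graph limit theory when the limit object is the unknown (Hatami & Norin, 2011; Li & Liu, 2026). In our setting the graphon is fixed, the horizon is finite and the data are affine.

**Our contribution.** We (i) characterize the sets of equilibrium outcomes on the uniform attachment graphon, which turns out to be as expressive as all computable Lipschitz games on all computable Lipschitz graphons together; (ii) show that the other two benchmark graphons are tame; (iii) derive limits on learning exact equilibria, together with a polynomial-time scheme for small exploitability; and (iv) give an explicit game in which no equilibrium satisfies the policy regularity assumed in Cui & Koeppl (2022), Theorem 3.

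## 2 Elementary graphon mean field games

Let $\mathcal I=[0,1]$. A graphon is a symmetric measurable function $W\colon\mathcal I^2\to[0,1]$. The three benchmarks are
$$W_{\rm er}=p,\qquad W_{\rm rank}(\alpha,\beta)=1-\alpha\beta,\qquad W_{\rm unif}(\alpha,\beta)=1-\max(\alpha,\beta).$$

**Graphon mean field game.** We use the model of Cui & Koeppl (2022). The state and action spaces $\mathcal X,\mathcal U$ are finite, and $\mathcal T=\{0,\dots,T-1\}$. Write $\mathcal P(\mathcal X)$ for the probability measures and $\mathcal B_1(\mathcal X)$ for the measures of mass at most one. A mean field is a measurable family $\mu^\alpha_t\in\mathcal P(\mathcal X)$. It defines the neighborhood fields
$$\mathbb G^\alpha_t=\int_{\mathcal I}W(\alpha,\beta)\mu^\beta_t\,d\beta\in\mathcal B_1(\mathcal X).$$
Agent $\alpha$ chooses a Markov policy $\pi^\alpha$ to maximize $\mathbb E\sum_{t\in\mathcal T}r(X_t,U_t,\mathbb G^\alpha_t)$, where
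$$X_0\sim\mu_0,\qquad U_t\sim\pi^\alpha_t(\cdot\mid X_t),\qquad X_{t+1}\sim P(\cdot\mid X_t,U_t,\mathbb G^\alpha_t).$$

**Definition 1.** A graphon mean field equilibrium (GMFE) consists of a mean field and a measurable family of policies such that, for every $\alpha$, the policy $\pi^\alpha$ is optimal and generates the state laws $\mu^\alpha_t$. We identify GMFE whose mean fields agree for almost every $\alpha$.

**Definition 2.** A game is *elementary* if $\mu_0$ is rational and all functions $P(x'\mid x,u,\cdot)$ and $r(x,u,\cdot)$ are affine with rational coefficients. A *statistic* is a map $\ell\colon\mathcal X\to\mathbb Q^n$. The *outcome* of a mean field is the final population average
$$z=\int_{\mathcal I}\sum_{x}\ell(x)\mu^\alpha_{T-1}(x)\,d\alpha .$$
The *outcome set* of the game is the set of outcomes of its GMFE.

For example, the SIS epidemic game of Cui & Koeppl (2022) is elementary, and the final infected fraction is an outcome.

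**Computability.** A point of $\mathbb R^n$ is computable if an algorithm approximates it to any requested precision. A continuous function is computable if an algorithm evaluates it to any requested precision from approximations of its argument. A set is *effectively open* if it is the union of a computably enumerable (c.e.) list of open balls with rational centers and radii. The complement of such a set is *effectively closed*.

## 3 Theoretical analysis

All proofs are in the Appendix. We begin with a restriction that holds far beyond elementary games.

**Theorem 1.** *Let $W$, $P$, $r$ be computable and Lipschitz, and let $\mu_0$ be computable. Then every outcome set is bounded, is effectively closed, and has a nonempty connected effectively closed subset.*

Our main result is that $W_{\rm unif}$ imposes no further restriction, even if only the reward may vary.

**Theorem 2.** *For each $n\ge1$ there are elementary dynamics $(\mathcal X,\mathcal U,T,\mu_0,P)$ with $|\mathcal U|=2$, and a statistic $\ell\colon\mathcal X\to\mathbb Q^n$, with the following property. Let $K\subseteq[-1,1]^n$ be effectively closed with a nonempty connected effectively closed subset. Then there is a reward $r\colon\mathcal X\to\mathbb Q$ for which the outcome map is a bijection from the GMFE on $W_{\rm unif}$ onto $K$.*

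Since statistics can be rescaled, Theorems 1 and 2 characterize the outcome sets of elementary games on $W_{\rm unif}$. The Cantor set and the Mandelbrot set both occur. The outcomes of games with a unique GMFE are exactly the computable points.

The proof uses the agent index as a time axis. The kernel $W_{\rm unif}$ is a Green's function of $-d^2/d\alpha^2$, and its positive definiteness lets us force the agents in $(1/2,1)$ to solve a prescribed differential equation. The agents in $[0,1/2)$ all see the terminal value of the solution and feed it back into the equation. A singularity at $\alpha=1$ then fits an infinite Diophantine search into this finite interval.

The other two benchmark graphons behave differently.

**Theorem 3.** *Let $W$ be a polynomial with rational coefficients, such as $W_{\rm rank}$. Then every outcome set of an elementary game has finitely many connected components and contains a computable point. If $W$ is constant, the set is semialgebraic, and a description of it can be computed from the game.*

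## 4 Limits of learning equilibria

Etessami & Yannakakis (2010) distinguish between nearly satisfying the equilibrium conditions and being near an equilibrium. Both goals are computable for finite games. On $W_{\rm unif}$, the second is not.

**Corollary 1.** *Consider the dynamics of Theorem 2 with rewards $r\colon\mathcal X\to\mathbb Q$. Take $n=2$ in (a) and $n=1$ otherwise.*

*(a) For some reward, no GMFE has a computable outcome.*

*(b) Neither the set of rewards with a unique GMFE nor its complement is c.e.*

*(c) No algorithm halts on all rewards and, whenever the GMFE is unique, returns its outcome with error less than $1$.*

*(d) Let $A(r,M)$ be an algorithm that always returns a rational number, and let $\omega_M\to0$ be a computable sequence of positive rationals. Then some reward $r$ has a unique GMFE whose outcome $z^*$ satisfies $|A(r,M)-z^*|>\omega_M$ for infinitely many $M$.*

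By (b), every algorithmically verifiable sufficient condition for uniqueness misses some games. Part (d) applies to the equivalence classes method with $M$ classes, under any computable schedule of temperatures and iteration counts.

These statements do not affect guarantees on exploitability, such as Theorem 5 of Cui & Koeppl (2022). Indeed, the Green's function structure helps with that goal. It permits dynamic programming along the index, as for tree-structured graphical games (Kearns et al., 2001).

**Proposition 1.** *Fix an elementary game on $W_{\rm unif}$. In time polynomial in $M$, one can compute policies that are constant on $M$ equal intervals and from which no agent gains more than $O(1/M)$ by deviating. The constants and the exponent depend on the game.*

## 5 An explicit example

The state space in Theorem 2 is very large. However, the accumulation of infinitely many events in a bounded range of indices already occurs in rock–paper–scissors.

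Let $T=2$. At time $0$, each agent is in a common initial state, receives no reward, and chooses its next state $i\in\mathbb Z/3$. At time $1$ it receives
$$r(i,u,\mathbb G)=\mathbb G(i-1)-\mathbb G(i+1)-c\,\mathbf 1_{i=2}.$$

**Proposition 2.** *Let $0<c<\sqrt3/5$. Put $w=(5c/\sqrt3)^{1/2}$ and $\alpha_k=1-w+w(2-\sqrt3)^k$. On $W_{\rm unif}$ this game has a unique GMFE. Agents in $[0,1-w]$ mix uniformly, and for each $k\ge1$ the agents in $(\alpha_k,\alpha_{k-1})$ choose $k\bmod 3$.*

Every equilibrium policy of this game therefore has infinitely many discontinuities. Theorem 3 of Cui & Koeppl (2022) assumes an equilibrium with finitely many, so its hypothesis can fail in an elementary game on one of the benchmark graphons.

## 6 Conclusion

We have characterized the equilibrium outcomes of elementary games on the uniform attachment graphon. The three standard benchmarks have different exact theories: outcome sets are semialgebraic for $W_{\rm er}$, have finitely many components for $W_{\rm rank}$, and are as general as computability allows for $W_{\rm unif}$. The negative results concern the worst case. We leave open what happens for generic rewards, and which other piecewise polynomial graphons are universal.

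## A Appendix

### A.1 Theoretical details

We first state the external results and our intermediate lemmas. Besides the standard properties of the fixed point index (Granas & Dugundji, 2003), we use the following.

- **(F1)** For each $k$ there is an integer polynomial $D$ such that the $e$-th c.e. subset of $\mathbb Z^k$ is $\{v: D(e,v,w)=0\text{ for some integer vector }w\}$ (Matiyasevich, 1993).
- **(F2)** If $K\subseteq[-1,1]^n$ is effectively closed and has a nonempty connected effectively closed subset, then $K$ is the fixed point set of a computable self-map of $[-1,1]^n$ (Miller, 2002; see also Brattka et al., 2019).
- **(F3)** Some computable self-map of $[-1,1]^2$ has no computable fixed point (Orevkov, 1963; Baigger, 1985).
- **(F4)** If $f(v,\alpha)$ is semialgebraic and bounded in $\alpha$ for each $v$, then $v\mapsto\int_0^1f(v,\alpha)\,d\alpha$ is definable in $\mathbb R_{\rm an,exp}$ (Comte et al., 2000). Sets definable in this structure have finitely many connected components (van den Dries et al., 1994).

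**Profiles.** Let $\mathcal D$ be the finite set of deterministic policies. For a field path $G\in\mathcal B_1(\mathcal X)^{\mathcal T}$, let $\nu^\delta_t(G)$ and $J^\delta(G)$ be the state laws and the return of $\delta\in\mathcal D$. A *profile* is a measurable map $a\colon\mathcal I\to\mathcal P(\mathcal D)$. It generates fields recursively in $t$ by
$$\mathbb G^\alpha_t=\sum_\delta\int W(\alpha,\beta)\,\nu^\delta_t(\mathbb G^\beta)\,a_\delta(\beta)\,d\beta. \tag{1}$$
For fixed $G$, Markov policies and mixtures of deterministic policies produce the same state-action marginals. In one direction, sample all actions in advance; in the other, condition on the current state. Both operations are measurable, and changes on null sets do not affect the fields. Hence the mean fields of GMFE are exactly those of profiles that are almost everywhere supported on optimal policies.

**Threshold systems.** Let $\mathsf W$ be the integral operator of $W_{\rm unif}$. Since $W_{\rm unif}(\alpha,\beta)=\int_0^1\mathbf 1_{\alpha\le s}\mathbf 1_{\beta\le s}\,ds$, we have
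$$\mathsf Wf(\alpha)=\int_\alpha^1\!\!\int_0^sf(\beta)\,d\beta\,ds,\qquad \langle f,\mathsf Wf\rangle=\int_0^1\Big(\int_0^sf\Big)^2ds. \tag{2}$$
In particular, $\langle f,\mathsf Wf\rangle\le0$ implies $f=0$ a.e.

Consider unknown measurable functions $a_1,\dots,a_m\colon\mathcal I\to[0,1]$, taken modulo null sets, and put $a_0=1$. *Signals* are the expressions built from rational constants by sums, products and the operations $h\mapsto\mathsf W(a_kh)$ for $0\le k\le m$. Let $H(y)$ be $\{0\}$ for $y<0$, $[0,1]$ for $y=0$, and $\{1\}$ for $y>0$. A *threshold system* consists of conditions
$$a_k\in H(h_k)\ \text{ a.e.},\qquad k=1,\dots,m,$$
with signals $h_k$. Two systems have the same *shape* if they differ only in the values of their rational constants. A *readout* is a quantity $\int a_kh$ with a signal $h$.

**Lemma A.1.** *From a threshold system and $n$ readouts, one can compute an elementary game with two actions and a reward $r\colon\mathcal X\to\mathbb Q$, together with a statistic. Its GMFE on $W_{\rm unif}$ correspond bijectively to the solutions of the system, and their outcomes are the readouts. Everything except $r$ depends only on the shape and the readouts.*

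**Differential equations.** Let $\operatorname{sat}(y)=\max(-1,\min(1,y))$. Let $u_i$ and $v$ be rational polynomials, with $v>0$ on $[0,1)$. We consider systems
$$y_i''(s)=\operatorname{sat}\frac{u_i(s,y(s),y(1))}{v(s)}\ \text{ a.e.},\qquad y(0)=y'(0)=0, \tag{3}$$
for vector functions $y$ on $[0,1]$ with Lipschitz derivative. The right-hand side may depend on the terminal value $y(1)$. Call (3) *regular* if, along every solution, each argument of $\operatorname{sat}$ differs from $\pm1$ for almost every $s$.

**Lemma A.2.** *From a regular system (3), one can compute a threshold system whose solutions correspond bijectively to those of (3), and in which each $y_i(1)$ is a readout. The shape and the readouts depend only on the number of equations and a bound on the degrees.*

**Diophantine search.** Write $\varpi=3.14\ldots$ for the circle constant. For $\theta\ge0$ and $j=1,\dots,m$, put $x_j(\theta)=\theta\sin(\theta^{2j})$. Let $\xi(\theta)\in[-1,1]^{4m}$ list the sines and cosines of all $\theta^{2j}$ and $\varpi x_j(\theta)$. The next lemma adapts the method of Richardson (1968).

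**Lemma A.3.** *For each $n$ there are $m$ and a degree bound with the following property. From an enumeration of an effectively open $U\subseteq\mathbb R^n$, one can compute a rational polynomial $h_U$ within that bound such that, for all $z\in[-2,2]^n$,*
$$h_U(0,\xi(0),z)=-1,\qquad z\in U\iff h_U(\theta,\xi(\theta),z)>0\text{ for some }\theta\ge0 .$$

These lemmas yield an effective version of Theorem 2. Its proof draws on the ideas of computing with polynomial differential equations (Bournez et al., 2007) and of compressing infinite computations into finite time (Asarin & Maler, 1998).

**Lemma A.4.** *For each $n$ there are elementary dynamics with two actions, and a statistic, with the following property. Let $U_i^\pm\subseteq\mathbb R^n$, $i=1,\dots,n$, be effectively open with*
$$U_i^+\cap U_i^-=\emptyset,\qquad\{z_i<-1\}\subseteq U_i^+,\qquad\{z_i>1\}\subseteq U_i^- .$$
*From their enumerations, one can compute a reward $r\colon\mathcal X\to\mathbb Q$ for which the outcome map is a bijection from the GMFE on $W_{\rm unif}$ onto $\mathbb R^n\setminus\bigcup_i(U_i^+\cup U_i^-)$.*

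### A.2 Proofs

#### A.2.1 Proof of Theorem 1

We adapt the degree argument of Miller (2002) to a sequence of discretizations.

**Continuity.** Equip the set $\mathcal A$ of profiles with the distance $\|a-a'\|_*=\sup_s|\int_0^s(a-a')|_1$. It is compact by the Arzelà–Ascoli theorem. Let $\mathcal A_M$ be the polytope of profiles that are constant on $M$ equal intervals. By averaging, every profile is within $2/M$ of $\mathcal A_M$.

The fields (1) are Lipschitz in $\alpha$, uniformly in $a$, because $W$ is Lipschitz. For Lipschitz $\psi$, integration by parts gives
$$\Big|\int\psi\,(a_\delta-a'_\delta)\Big|\le(\|\psi\|_\infty+\operatorname{Lip}\psi)\,\|a-a'\|_* .$$
By induction on $t$, the fields are therefore Lipschitz in $a$, uniformly in $\alpha$. The same estimate gives a common integer Lipschitz constant $L$ for the outcome $z(a)$ and for the exploitability
$$\Delta(a)=\int\Big(\max_\delta J^\delta(\mathbb G^\alpha)-\sum_\delta a_\delta(\alpha)J^\delta(\mathbb G^\alpha)\Big)d\alpha .$$
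Both are computable on $\mathcal A_M$, uniformly in $M$. The outcome set is $K=z(\{\Delta=0\})$, which is bounded.

Define $f_M\colon\mathcal A\to\mathcal A_M$ by using weights proportional to $\exp(MJ^\delta(\mathbb G^{i/M}))$ on the $i$-th interval. For some integer $C$, the profile $f_M(a)$ is a $C/M$-best response to the fields of $a$ at every $\alpha$. Hence
$$a=\lambda f_M(a)+(1-\lambda)f_{2M}(a),\ \ \lambda\in[0,1]\quad\Longrightarrow\quad\Delta(a)\le C/M. \tag{4}$$

**Effective closedness.** Take a finite $2^{-j}$-net of $\mathcal A$ consisting of rational step profiles. Evaluate $\Delta$ and $z$ on it to precision $2^{-j}$. Keep the points whose computed $\Delta$ is at most $(C+L+1)2^{-j}$, and form the union of the closed boxes of radius $(L+1)2^{-j}$ around their computed outcomes. Let $K_j$ be the intersection of these unions up to level $j$.

The sets $K_j$ are computable, decreasing finite unions of rational boxes, and $K_j\supseteq z(\{\Delta\le C2^{-j}\})$. Each point of $K_j$ is within $O(2^{-j})$ of the outcome of a profile with $\Delta=O(2^{-j})$. By compactness $\bigcap_jK_j=K$, so $K$ is effectively closed.

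**A connected subset.** Let $M=2^j$ and let $B$ be a component of $K_j$. By (4), all fixed points of $f_M$ have outcomes in $K_j$. Those with outcomes in $B$ thus form a relatively open and closed subset of the fixed point set. Let $\iota_j(B)$ be its index in $\mathcal A_M$. Then $\sum_B\iota_j(B)=1$.

Choose an open neighborhood $V$ of $B$ whose closure misses the other components. By (4), the linear homotopy from $f_M$ to $f_{2M}$ on $\mathcal A_{2M}$ has no fixed point on the boundary of $z^{-1}(V)$. Moreover, $f_M$ has the same index on $\mathcal A_{2M}$ as on $\mathcal A_M$, which contains its range. Therefore
$$\iota_j(B)=\sum_{B'\subseteq B}\iota_{j+1}(B'),$$
where $B'$ ranges over components of $K_{j+1}$.

These integers are computable. Let $\mathrm{pr}$ be the nearest-point projection onto $\mathcal A_M$ from its affine hull. From $L$ and the distance between the components of $K_j$, we find a finite union of small rational cubes that contains the relevant fixed points in its interior and contains no others. Then $\iota_j(B)$ is the Brouwer degree of $\mathrm{id}-f_M\circ\mathrm{pr}$ on this union. The map has no zero on the boundary, so a search finds a positive lower bound for its norm there. Any rational piecewise linear approximation with smaller error has the same degree.

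We can thus compute nested components $B_j$ of $K_j$ with nonzero index. Their intersection is a nonempty connected effectively closed subset of $K$. ∎

#### A.2.2 Proof of Lemma A.1

Expand all products and move the constants outside $\mathsf W$. This gives a finite list
$$g_j=\mathsf W(a_{k_j}\psi_j),\qquad j=1,\dots,J,$$
where $\psi_j$ is a monomial in $g_1,\dots,g_{j-1}$, possibly $1$, and all given signals are polynomials in the $g_j$. After appending further pairs $(k_j,\psi_j)$, we can write
$$h_k=\sum_{j:\,k_j=k}\lambda_j\psi_j\qquad(k\ge1),$$
and express each readout as a rational combination of the integrals $\int a_{k_j}\psi_j$. Put $\lambda_j=0$ when $k_j=0$. We retain terms with coefficient zero, so the list depends only on the shape and the readouts.

**Dynamics.** A state consists of a clock, a role $k\in\{0,\dots,m\}$ and bits $\phi_0,\dots,\phi_J$. Initially the role is uniform and all bits are zero. The role never changes.

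The first action $u\in\{0,1\}$ sets $\phi_0=u$, except that role $0$ always sets $\phi_0=1$. The same transition sets $\phi_j=\phi_0\mathbf 1_{k=k_j}$ for $j\ge1$. Later actions have no effect.

Next, the bits $j=1,\dots,J$ are processed in order. For each factor $g_i$ of $\psi_j$, counted with multiplicity, there is one time step in which $\phi_j$ is kept with probability $\mathbb G(\{\phi_i=1\})$ and is otherwise set to zero. These dynamics are elementary.

**Equilibria.** Let $a_k(\alpha)$ be the probability that agent $\alpha$ sets $\phi_0=1$ in role $k$. These functions determine the mean field, and they can be recovered from it at time $1$. By induction on $j$, once bit $j$ has been processed,
$$\Pr(\phi_j=1\mid k=k_j,\phi_0=1)=\gamma_j\psi_j(\alpha),\qquad\mathbb G^\alpha(\{\phi_j=1\})=\frac{\gamma_j\,g_j(\alpha)}{m+1}.$$
Here $\gamma_j>0$ is the product of $\gamma_i/(m+1)$ over the factors $g_i$ of $\psi_j$.

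Pay $\sum_j\lambda_j\phi_j/\gamma_j$ at the final time and nothing earlier. An agent using probabilities $a'_k$ then earns $\frac1{m+1}\sum_{k\ge1}a'_kh_k(\alpha)$. Optimality thus means $a_k(\alpha)\in H(h_k(\alpha))$ for all $k\ge1$. Violations on a null set can be corrected without changing any signal.

Finally, the population average of $\phi_j$ at the final time is $\frac{\gamma_j}{m+1}\int a_{k_j}\psi_j$. This provides the statistic. ∎

#### A.2.3 Proof of Lemma A.2

**Two groups of agents.** Let $\mathcal I_0=[0,\frac12)$ and $\mathcal I_1=(\frac12,1)$. The degree $d=\mathsf W1=(1-\alpha^2)/2$ is a signal. The condition $\chi\in H(d-\frac38)$ forces the unknown $\chi$ to equal $\mathbf 1_{\mathcal I_0}$. Then $\mathsf W\chi$ equals $\frac38-\frac{\alpha^2}2$ on $\mathcal I_0$ and $\frac{1-\alpha}2$ on $\mathcal I_1$. We obtain the signals
$$e_0=(1-2\mathsf W\chi)^2-1+2d=(\tfrac14-\alpha^2)^2\mathbf 1_{\mathcal I_0},\qquad e_1=\tfrac18-d+\mathsf W\chi=\tfrac12(\alpha-\tfrac12)^2\mathbf 1_{[1/2,1]}.$$
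Write $a\in H_1(h)$ for $a\in H(e_1h-e_0)$. This says that $a=0$ on $\mathcal I_0$ and $a\in H(h)$ on $\mathcal I_1$.

**Integration.** On $\mathcal I_1$ use the coordinate $s=2\alpha-1=1-4\mathsf W\chi$. For each equation take an unknown $b_i$ that vanishes on $\mathcal I_0$, as the conditions below will enforce. Define $y_i$ by $y_i''(s)=2b_i(\alpha)-1$ and $y_i(0)=y_i'(0)=0$.

Put $\kappa_i=\int(1-\beta)b_i(\beta)\,d\beta$. Since $W_{\rm unif}(\alpha,\beta)=(1-\beta)-(\alpha-\beta)_+$, we have $\mathsf Wb_i=\kappa_i$ on $\mathcal I_0$. On $\mathcal I_1$ it follows that
$$\kappa_i=\frac{\mathsf W(\chi\,\mathsf Wb_i)}{\mathsf W\chi},\qquad y_i(s)=8(\kappa_i-\mathsf Wb_i)-\frac{s^2}2,\qquad y_i(1)=8\kappa_i-\frac12 .$$
In particular, $y_i(1)=\int\chi\,(16\mathsf Wb_i-1)$ is a readout. Clearing denominators gives signals $p_i,q$ such that, on $\mathcal I_1$,
$$q>0,\qquad\frac{p_i}q=\frac12\Big(1+\frac{u_i(s,y(s),y(1))}{v(s)}\Big).$$
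Equation (3) says that $b_i=b_i^*:=\max(0,\min(1,p_i/q))$ on $\mathcal I_1$.

**Enforcing the equation.** Introduce unknowns $\sigma_i,\tau_i$, put $F_i=\sigma_ip_i-\tau_i(p_i-q)-b_iq$, and impose
$$\sigma_i\in H_1(p_i),\qquad\tau_i\in H_1(p_i-q),\qquad b_i\in H_1(\mathsf WF_i).$$
The expression $\mathsf WF_i$ is a signal by linearity.

In any solution, $F_i=0$ on $\mathcal I_0$, and the first two conditions give $F_i=q(b_i^*-b_i)$ on $\mathcal I_1$. Since $b_i^*\in[0,1]$, the third condition gives $(b_i^*-b_i)\mathsf WF_i\le0$ on $\mathcal I_1$. Hence $\langle F_i,\mathsf WF_i\rangle\le0$. By (2), $F_i=0$, which is (3).

Conversely, a solution of (3) determines each $b_i$. By regularity, $p_i\notin\{0,q\}$ a.e. on $\mathcal I_1$, so the first two conditions determine $\sigma_i$ and $\tau_i$. Then $F_i=0$, and the third condition holds.

Writing $u_i$ and $v$ with all monomials up to the degree bound makes the shape independent of their coefficients. ∎

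#### A.2.4 Proof of Lemma A.3

**Integer points.** Consider the triples $(q,\rho,p)\in\mathbb Z\times\mathbb Z\times\mathbb Z^n$ with $q,\rho>0$ such that the ball with center $p/q$ and radius $\rho/q$ appears in the enumeration of $U$. This set is c.e., with an index $e$ that we can compute, and it is closed under multiplication by positive integers. Apply (F1), write $x=(q,\rho,p,w)\in\mathbb Z^m$, and put
$$E(x,z)=\rho^2\big(1-D(e,x)^2\big)-|qz-p|^2 .$$
If $E(x,z)>0$ at an integer point, then $D(e,x)=0$ and $z\in U$. If $z\in U$, then scaling a suitable triple gives an integer point with $E(x,z)>1$.

**Real points.** Let $k$ bound the degree of $E$ independently of $e$. Compute an integer $C$ such that $B(x)=C(1+|x|^2)^k$ bounds $|\nabla_xE(x',z)|$ whenever $|x'-x|_\infty\le\frac12$ and $z\in[-2,2]^n$. Define
$$h(x,z)=E(x,z)-1-B(x)^2\sum_j\sin^2(\varpi x_j).$$
If $\bar x$ is an integer point nearest to $x$, then $|x-\bar x|^2\le\sum_j\sin^2(\varpi x_j)$, and
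$$E(x,z)\le E(\bar x,z)+B(x)|x-\bar x|\le E(\bar x,z)+1+B(x)^2|x-\bar x|^2 .$$
Thus $h(x,z)\le E(\bar x,z)$, while $h=E-1$ at integer points. The open set $\{x:h(x,z)>0\}$ is therefore nonempty exactly when $z\in U$. Also, $h(0,z)=-1$.

**A dense curve.** It remains to show that the curve $x(\theta)$ is dense in $\mathbb R^m$. Fix $x^*$ and a large $\theta_0>|x^*|$. Successively choose
$$\theta_j\in[\theta_{j-1},\,\theta_{j-1}+\varpi\theta_0^{1-2j}]\qquad\text{with }x_j(\theta_j)=x_j^* .$$
This is possible because $\theta^{2j}$ increases by at least $2\varpi$ on that interval. We have $\theta_m-\theta_j=O(\theta_0^{-1-2j})$, and $|x_j'|=O(\theta_0^{2j})$ on $[\theta_0,\theta_m]$. Hence $x(\theta_m)=x^*+O(1/\theta_0)$.

We take for $h_U$ the function $h(x(\theta),z)$, written as a polynomial in $\theta$, $\xi(\theta)$ and $z$. ∎

#### A.2.5 Proof of Lemma A.4

We build a regular system (3) in four blocks. The last block has components $y_1,\dots,y_n$, and we write $z_i=4y_i(1)$. Since $|y_i''|\le1$, every solution has $z\in[-2,2]^n$. Put $\theta=s/(1-s)$.

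**First block.** Impose
$$y_0''=\operatorname{sat}\frac{1+s}{2(1+s^2)} .$$
The argument lies in $(0,1)$, and integration gives $4y_0(1)+2=\varpi$.

**Second block.** The derivative $d\xi/d\theta$ is an integer polynomial in $(\theta,\xi,\varpi)$, and it vanishes at $\theta=0$. Since $d/ds=(1+\theta)^2d/d\theta$, the first two $s$-derivatives of $\xi$ are also such polynomials. For a sufficiently large integer $L$, we therefore have
$$\frac{d^2}{ds^2}\big[(1-s)^L\xi\big]=R(s,\xi,\varpi)$$
with a vector $R$ of integer polynomials. As $\xi$ is bounded, there is a rational $\kappa>0$ with $|\kappa R|_\infty<1$ along the curve. For a vector $\tilde y$ with $4m$ components, impose
$$\tilde y''=\operatorname{sat}\big(\kappa R(s,\hat\xi,4y_0(1)+2)\big),\qquad\hat\xi:=\frac{\tilde y/\kappa+(1-Ls)\xi(0)}{(1-s)^L}.$$
The function $\tilde y=\kappa[(1-s)^L\xi(\theta)-(1-Ls)\xi(0)]$ solves this equation with zero initial data. It is the only solution, because the right-hand side is locally Lipschitz for $s<1$. Hence $\hat\xi=\xi(\theta)$.

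**Third block.** For each $i$ and each sign, impose
$$(y_i^\pm)''=\operatorname{sat}\big(h_{U_i^\pm}(\theta,\hat\xi,z)-1\big).$$
Then
$$\Phi_i^\pm:=y_i^\pm(1)+\tfrac12=\int_0^1(1-s)\min\big(2,\max(0,h_{U_i^\pm}(\theta,\xi(\theta),z))\big)\,ds .$$
By Lemma A.3 and continuity, $\Phi_i^\pm$ is positive if $z\in U_i^\pm$ and zero otherwise. For fixed $z$, the function $h_{U_i^\pm}(\theta,\xi(\theta),z)$ is analytic in $\theta$ and equals $-1$ at $0$. It therefore takes the values $0$ and $2$ only on a null set, so this block is regular.

**Fourth block.** Impose $y_i''=\operatorname{sat}(z_i/2+\Phi_i^+-\Phi_i^-)$. The right-hand side is constant in $s$, so consistency with $z_i=4y_i(1)$ means
$$z_i/2=\operatorname{sat}(z_i/2+\Phi_i^+-\Phi_i^-). \tag{5}$$
If $z\in U_i^+$, then $\Phi_i^+>0=\Phi_i^-$, and (5) forces $z_i=2$. This puts $z$ in $U_i^-$, a contradiction. The case $z\in U_i^-$ is symmetric. If $z$ lies in none of the sets, then $z\in[-1,1]^n$, and (5) holds with its argument in $[-\frac12,\frac12]$.

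Given $z$, all blocks are uniquely determined. The system is thus regular, and $y\mapsto z$ maps its solutions bijectively onto the required set. All arguments have a common denominator of the form $(1+s^2)(1-s)^k$. The number of equations and the degree bound depend only on $n$. Lemmas A.2 and A.1 complete the proof. ∎

#### A.2.6 Proof of Theorem 2

By (F2), $K$ is the fixed point set of a computable self-map $F$ of $[-1,1]^n$. Extend $F$ to $\mathbb R^n$ by first projecting onto the cube. The sets $U_i^\pm=\{z:\pm(F_i(z)-z_i)>0\}$ satisfy the assumptions of Lemma A.4, and the complement of their union is $K$. ∎

#### A.2.7 Proof of Theorem 3

Collect the moments $\int\beta^l\mu_t^\beta\,d\beta$, for $t\in\mathcal T$ and $0\le l\le\deg W$, in a vector $v$. The fields $\mathbb G^\alpha(v)$ are polynomials in $(\alpha,v)$. Restrict $v$ to the semialgebraic set on which all these fields lie in $\mathcal B_1(\mathcal X)$. Let $\mathcal D(v,\alpha)$ be the set of maximizers of $J^\delta(\mathbb G^\alpha(v))$, and put
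$$\varphi_\delta(v,\alpha)=\big(\alpha^l\nu_t^\delta(\mathbb G^\alpha(v))\big)_{l,t}.$$
Then $v$ comes from a GMFE exactly when $v=\int\sum_\delta a_\delta\varphi_\delta$ for some profile $a$ supported on $\mathcal D(v,\cdot)$. By weak compactness, these integrals form a compact convex set. By separation, the condition is therefore equivalent to
$$\langle\lambda,v\rangle\le\int_0^1\max_{\delta\in\mathcal D(v,\alpha)}\langle\lambda,\varphi_\delta(v,\alpha)\rangle\,d\alpha\qquad\text{for all }\lambda .$$
The integrand is semialgebraic, and the outcome is linear in $v$. By (F4), the outcome set $K$ is definable and has finitely many components. For constant $W$ the integrand does not depend on $\alpha$, and quantifier elimination computes a semialgebraic description of $K$.

By Theorem 1, $K$ is nonempty, compact and effectively closed, and hence so is its projection on the first coordinate. That projection is a finite union of points and intervals. It contains a rational number or an isolated point, and isolated points of effectively closed subsets of $\mathbb R$ are computable. The fiber of $K$ over this computable value is again nonempty, compact, effectively closed and definable. Induction on $n$ gives a computable point. ∎

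#### A.2.8 Proof of Corollary 1

(a) Apply the construction in A.2.6 to the map of (F3).

(b) Let $k_e\in\mathbb N\cup\{\infty\}$ be the size of the $e$-th c.e. set. The sets $U^+=\{z<0\}$ and $U^-=\{z>2^{-k_e}\}$ are effectively open uniformly in $e$. Lemma A.4 computes a reward whose GMFE correspond to $[0,2^{-k_e}]$. There is a unique GMFE exactly when $k_e=\infty$. Neither this property of $e$ nor its negation is c.e.

(c) Given a program, start with $U^+=\{z<-1\}$ and $U^-=\{z>1\}$. If the program halts with output $1$, enlarge $U^+$ to $\{z<1\}$. If it halts with output $0$, enlarge $U^-$ to $\{z>-1\}$. In these two cases the game of Lemma A.4 has a unique GMFE, with outcome $1$ or $-1$ respectively. The sign of the algorithm's answer would separate two computably inseparable sets.

(d) List the rewards as $r_1,r_2,\dots$, with each appearing infinitely often. Put $I_1=[-1,1]$. Given $I_j$, find $M_j>j$ with $\omega_{M_j}<|I_j|/6$. One of the two closed outer thirds of $I_j$ has distance at least $|I_j|/6$ from $A(r_j,M_j)$; call it $I_{j+1}$. These intervals shrink to a computable point $z^*$. Lemma A.4 with $U^+=\{z<z^*\}$ and $U^-=\{z>z^*\}$ gives a reward with a unique GMFE of outcome $z^*$. This reward equals $r_j$ for infinitely many $j$. ∎

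#### A.2.9 Proof of Proposition 1

We search for policies $\pi^i$ and flows $m^i\in\mathcal P(\mathcal X)^{\mathcal T}$, $i=1,\dots,M$, with entries in $\mathbb Z/M$, meaning integer multiples of $1/M$. Introduce auxiliary vectors by
$$S^0=0,\qquad S^i=S^{i-1}+\frac{m^i}M,\qquad G^i=G^{i-1}-\frac{S^{i-1}+S^i}{2M},\qquad G^M=0 .$$
By (2), $G^i$ is the field at $i/M$ of the step function $m$. We require that, under $G^i$, the policy $\pi^i$ is $C/M$-optimal and has a state flow within $C/M$ of $m^i$.

For a sufficiently large constant $C$, a solution exists. Take an equilibrium, which exists by Theorem 1, and average its profile and its mean field over each interval. Convert the averaged mixture into a Markov policy under the equilibrium field at $i/M$, and round. By Lipschitz continuity, each step causes an error $O(1/M)$.

The pairs $(S^i,G^i)$ lie in a bounded grid of mesh $1/(2M^3)$ and fixed dimension. Each constraint involves only consecutive pairs. A solution is therefore a path in a layered graph of polynomial size, and it can be found in polynomial time.

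For any solution, let the agents of the $i$-th interval use $\pi^i$. Induction on $t$ shows that their true state laws and fields differ from $m^i_t$ and $G^i_t$ by $O(1/M)$, uniformly in the agent. Every agent is thus $O(1/M)$-optimal. ∎

#### A.2.10 Proof of Proposition 2

Let $a_i(\alpha)$ be the probability of choosing $i$. Add $c/3$ to all payoffs, so that the payoff vector $y(\alpha)$ has sum zero. By (2), it is determined by
$$y_i''=a_{i+1}-a_{i-1},\qquad y'(0)=0,\qquad y(1)=\tfrac c3(1,1,-2). \tag{6}$$

**Existence.** We use a self-similar trajectory of the kind found by Fuller (1960) in optimal control. Put $\lambda=2+\sqrt3$, $A=\frac1{5(\lambda^2-1)}$ and
$$Y(s)=A(1,1,-2)+s\Big(\frac15,\frac1{5\lambda},\frac\lambda5-1\Big)+\frac{s^2}2(0,-1,1).$$
Let $(Ry)_i=y_{i+1}$. Using $\lambda^2=4\lambda-1$, one checks that
$$Y(1)=\lambda^2RY(0),\qquad Y'(1)=\lambda RY'(0). \tag{7}$$
We have $Y_0>Y_1$ for $s>0$. The difference $Y_0-Y_2$ is concave, positive at $0$ and zero at $1$. So $Y_0$ is the strict maximum on $(0,1)$.

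Put $l_k=w(\lambda-1)\lambda^{-k}$, which equals $\alpha_{k-1}-\alpha_k$ for $k\ge1$. Define $y=0$ on $[0,1-w]$ and
$$y(\alpha)=l_k^2\,R^{-k}Y\big((\alpha-\alpha_k)/l_k\big)\qquad\text{on }[\alpha_k,\alpha_{k-1}].$$
By (7) and $l_k\to0$, the function $y$ has a Lipschitz derivative. The choice of $w$ gives $l_0^2A=c/3$. Hence $y$ satisfies (6) for the stated policies $a$. Action $k\bmod3$ is the unique best response on $(\alpha_k,\alpha_{k-1})$, and all actions are optimal on $[0,1-w]$.

**Uniqueness.** Let $\tilde a$ be another equilibrium, with payoffs $\tilde y$. Then $\langle\tilde a-a,y\rangle\le0$ and $\langle a-\tilde a,\tilde y\rangle\le0$. Their sum $\langle\tilde a-a,y-\tilde y\rangle$ is zero, because $\mathsf W$ is symmetric and the payoff matrix is skew-symmetric. Both inequalities are therefore equalities.

The first equality gives $\tilde a=a$ a.e. on $(1-w,1]$. The second shows that all three actions are optimal for $\tilde y$ on $[0,1-w]$, so $\tilde y=0$ there. By (6), $\tilde a$ is uniform a.e. on that interval. ∎
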